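# Adaptive Diffusions Cannot Learn from Few Labels over Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion classifiers score a node by a weighted sum of random-walk landing probabilities, and adaptive ones learn the weights from data. This work bounds what any choice of weights can achieve on the two-class stochastic block model with constant mean degree and a small fraction $\varepsilon$ of labeled nodes. At every signal strength, nonnegative diffusions of any length have accuracy at most $1/2+O(\varepsilon^c)$. This covers Personalized PageRank, the heat kernel, and all weights learned on the simplex, even when they are tuned per class and per neighborhood with the true labels in hand. If the mean degree exceeds an absolute constant, signed weights also fail unless the walk length is polynomial in $1/\varepsilon$. The same holds for arbitrary nonlinear functions of landing probabilities stored to finite precision. In contrast, non-backtracking walks of length $O(\log(1/\varepsilon))$ classify almost all nodes correctly when the signal is strong.

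## I. Introduction

Propagating a few known labels by random walks is among the most scalable ways to classify the nodes of a graph. Personalized PageRank (PPR) and the heat kernel (HK) combine the landing probabilities of such walks with fixed weights. Berberidis, Nikolakopoulos and Giannakis [1] proposed to learn the weights separately for each class. Their method, AdaDIF, competes on benchmarks with far heavier ones. They argued that short walks suffice, considered a variant with signed weights, and asked how much accuracy could be gained from nonlinear functions of the landing probabilities.

These points lead to one question: do landing probabilities retain the information that a sparse graph and a few labels carry about a node? Existing analyses are encouraging, but they require growing degrees [2], [3].

We show that on the standard model with constant mean degree the answer is negative. As labels become scarce, the best diffusion classifier becomes no better than a coin toss. This happens arbitrarily far above the detectability threshold, where the task itself is easy.

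Section II sets up the model, and Section III states the results. Section IV presents the inequality behind them. Section V relates them to earlier work, and Section VI concludes. Proofs are in the Appendix.

**Notation.** Positive constants $c,C$ depend only on the model parameters $d,\rho$ and may change from line to line. We write $|w|_2$ for the Euclidean norm, $\|F\|_p$ for the $L^p$ norm of a random variable, and $\|g\|_\infty$ for the maximum of $|g|$ on $[-1,1]$. In a tree $T$ with root $o$, a vertex $x$ has depth $|x|$, parent $\bar x$, $n_x$ children and descendant subtree $T_x$. The path from $o$ to $x$ is $[o,x]$, and $\partial\mathcal V$ is the outer vertex boundary of a set $\mathcal V$.

## II. Problem Statement and Modeling

Fix $d>1$ and $\rho\in(-1,1)$. Each of $N$ nodes receives an independent uniform label $\sigma_i\in\{\pm1\}$. Nodes $i,j$ are joined independently with probability $d(1+\rho\sigma_i\sigma_j)/N$. Each node enters the labeled set $\mathcal L$ independently with probability $\varepsilon$, and $\mathcal L_\pm$ are the labeled nodes of the two classes. With adjacency matrix $A$, degree matrix $D$ and $H=AD^{-1}$, the landing probabilities are
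$$\mathbf p_\pm^{(k)}=H^k\mathbf 1_{\mathcal L_\pm}/|\mathcal L_\pm| .$$

### A. Diffusion classifiers

A *diffusion test* of length $K$ at node $i$ asks whether
$$\sum_{k=0}^K\Big(\theta_{+,k}\,[\mathbf p_+^{(k)}]_i-\theta_{-,k}\,[\mathbf p_-^{(k)}]_i\Big)>t. \tag{1}$$
It is *nonnegative* if all $\theta_{\pm,k}\ge0$.

**Definition 1.** Fix any radius $R$. A *$(K,m)$-classifier* runs $m$ diffusion tests of length $K$ at each node and outputs a function of the $m$ answers. The tests and the function may depend on the isomorphism type of the node's unlabeled radius-$R$ neighborhood. Let $\mathrm{Acc}_{K,m}$ be the largest fraction of nodes that such a classifier labels correctly, where the classifier is chosen after the graph, $\mathcal L$ and all true labels are revealed. Define $\mathrm{Acc}^+_{K,m}$ likewise for nonnegative tests.

PPR, HK, and AdaDIF in simplex or dictionary mode use one nonnegative test. Unconstrained AdaDIF and polynomial graph filters in $H$ use one signed test. A bound on $\mathrm{Acc}$ applies to every rule for learning the coefficients.

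### B. A non-backtracking benchmark

The following is the classical second-moment estimate [4], [5], included for comparison.

**Proposition 1.** *Let $\rho^2d>1$ and $K\ge2\log(1/\varepsilon)/\log(\rho^2d)$. Sum the labels of the labeled endpoints of all non-backtracking walks of length $K$ from a node, multiply by $\rho^K$, and predict the sign. As $N\to\infty$, the limiting accuracy is at least $1-1/(\rho^2d)-\varepsilon$.*

## III. Limits of Adaptive Diffusions

In this section $\varepsilon\in(0,1)$, $K,m\ge1$ and $R$ are arbitrary and fixed. Each bound holds with probability tending to one as $N\to\infty$.

### A. Nonnegative diffusions

**Theorem 1.** *For every $d>1$ and $|\rho|<1$,*
$$\mathrm{Acc}^+_{K,m}\le\tfrac12+Cm\,\varepsilon^c .$$

The bound does not depend on $K$ or $R$. When $\rho^2d=100$, for example, the accuracy in Proposition 1 is at least $0.99-\varepsilon$, whereas that of the best nonnegative diffusion tends to $0.5$ as $\varepsilon\to0$.

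### B. Unconstrained diffusions

**Theorem 2.** *There is an absolute constant $d_0$ such that, for every $d\ge d_0$ and $|\rho|<1$,*
$$\mathrm{Acc}_{K,m}\le\tfrac12+Cm\,K^C\varepsilon^c .$$

To keep a fixed advantage over guessing, a signed diffusion thus needs length at least a power of $1/\varepsilon$. This is exponentially more than in Proposition 1.

**Remark 1.** On a regular graph, non-backtracking walks of length $K$ are counted by a polynomial of degree $K$ in $H$. The analogue of Theorem 2 is therefore false for regular block models. The obstruction comes from irregularities of the graph, although these become rare when $d$ is large.

### C. Nonlinear functions of the landing probabilities

Allowing many tests answers the question on nonlinear functions raised in [1], for this model.

**Corollary 1.** *Let $d>1$, $|\rho|<1$ and $\gamma\in(0,1)$. Round each nonzero $[\mathbf p_\pm^{(k)}]_i$, $k\le K$, up to a power of $1+\gamma$. Every function of the rounded values at a node, however chosen, has accuracy at most $\frac12+CK^3\gamma^{-1}\varepsilon^c$.*

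**Remark 2.** Since $N\to\infty$ first, the results do not cover walks whose length grows with $N$. They also assume that all labeled nodes are used as seeds. We have not optimized the constants, and the bounds are not meant as numerical predictions at benchmark label rates.

## IV. The Gain of a Diffusion

The neighborhood of a uniform node converges to a Galton–Watson tree $T$ with Poisson$(d)$ offspring [6]. In the limit, each child copies its parent's label with probability $(1+\rho)/2$.

Put $d_x=1+n_x$ for all $x\in T$, including the root, and let $P=D^{-1}A$. This is simple random walk, killed when it crosses a fictitious edge above the root. It is a self-adjoint contraction for the norm $\|w\|^2=\sum_xd_x|w(x)|^2$. Let $\delta_x=\mathbf 1_x/d_x$, and let $P_x$ be the same operator on $T_x$.

For a polynomial $h$, set
$$w=h(P)\delta_o,\qquad q_y(t)=\Big[\frac{h(t)-h(P)}{t-P}\,\delta_o\Big](y). \tag{2}$$
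For $x\ne o$, iterating $(Pf)|_{T_x}=P_x(f|_{T_x})+f(\bar x)\delta_x$ gives
$$w|_{T_x}=q_{\bar x}(P_x)\,\delta_x. \tag{3}$$
So a diffusion restricts to a diffusion on each subtree, and nonnegative coefficients remain nonnegative. This also holds when the walk in (2) is not killed.

Let $S(w)=\sum_x\rho^{|x|}w(x)$. Given $T$ and $\sigma_o$, the score $\sum_{x\in\mathcal L}\sigma_xw(x)$ has mean $\varepsilon\sigma_oS(w)$. Sampling the seeds adds a variance of order $\varepsilon|w|_2^2$.

**Definition 2 (gain).** $X^{(K)}$ is the supremum of $S(w)^2/|w|_2^2$ over nonzero $w=h(P)\delta_o$ with $\deg h\le K$. The gain $X_+^{(K)}$ is the same supremum over $h$ with nonnegative coefficients.

For the indicator of generation $K$, which is the non-backtracking choice, this ratio has mean $(\rho^2d)^K$. Diffusions do far worse, even with $h$ fitted to the tree.

**Theorem 3.** *Let $p\ge2$. For $d>1$ we have $\sup_K\|X_+^{(K)}\|_p<\infty$. For $d\ge d_0$ we have $\|X^{(K)}\|_p\le(Kp)^C$.*

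A large gain requires $h$ to be large at some frequency while $w$ stays small. On a regular tree, $h$ can peak outside the spectrum. On a Poisson tree, rare subtrees resonate at every frequency. We call them *absorbers*, and show that they force $w$ to be large unless the polynomials $q_y$ are small at all but polynomially many vertices. Near the frequencies $\pm1$, absorbers are superpolynomially rare. There we show that the signal is suppressed by the same factor.

## V. Contributions in Context of Prior Works

Kloumann, Ugander and Kleinberg [2] derived PPR as a discriminant in the space of landing probabilities of a dense block model. They found numerically that covariance-adjusted versions rival belief propagation. They left the sparse case open and asked whether non-backtracking walks do better. Li, Chien and Milenkovic [3] analyzed generalized PageRank for degrees $\omega(\log N)$.

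At constant degree, leading eigenvectors of standard matrices are known to localize [7], [8]. The closest rigorous result is that of Abbe, Boix-Adserà, Ralli and Sandon [9], who showed that clustering the dominant eigenvectors of the random-walk matrix fails. This does not rule out seeded diffusions, which can stop early or filter out extreme eigenvalues. Theorems 1 and 2 address both options.

Zhou, Li and Zhang [10] observed that standard graph convolutions degrade on sparse graphs. Ghandali [11] compared PageRank weights with a matched filter, treating degrees as nearly constant. Baranwal [12] studied the value of depth for fixed-weight message passing with node features. Kanade, Mossel and Schramm [5] proved that vanishing label rates do not help below the reconstruction threshold, whereas our bounds hold above it too. For the degeneracy of harmonic interpolation on geometric graphs, see [13].

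The use of rare resonances is inspired by Aizenman and Warzel [14]. Step 1 of Lemma 3 is akin to the support argument of Bordiga, Cipolloni and Salvi [15]. Step 4 is a simple relative of the large-degree analysis of Arras and Bordenave [16]. We also use the cluster representation of broadcasting [17] and a return-probability bound of Heydenreich, Müller and Terveer [18].

## VI. Conclusions

On sparse block models with scarce labels, reweighting the steps of a short random walk cannot recover the classes, and neither can nonlinear processing at finite precision. Changing the walk can. It remains open whether Theorem 2 holds for $1<d<d_0$, and whether much longer signed diffusions succeed.

## Appendix

### A. Proof of Proposition 1

Work on the tree with $\sigma_o=1$. The sum of the labels in generation $K$ has mean $(\rho d)^K$. Its variance satisfies $V_K=d(V_{K-1}+(\rho d)^{2K-2})$, so $V_K\le(\rho d)^{2K}/(\rho^2d-1)$. The sum over labeled vertices has mean $\varepsilon(\rho d)^K$ and variance at most $\varepsilon^2V_K+\varepsilon d^K$. The ratio of its variance to its squared mean is at most $v=1/(\rho^2d-1)+\varepsilon$. Cantelli's inequality bounds the error by $v/(1+v)\le1/(\rho^2d)+\varepsilon$. ∎

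### B. Proof of Theorems 1 and 2, given Theorem 3

Assume $\varepsilon\le1/2$. Let $r=|\rho|$ and let $X$ be the relevant gain. Fix $\beta\in(0,1/2)$ with $rd^\beta<1$, and define
$$\hat X_x=1+\sum_{\bar y=x}X(T_y),\qquad \Xi=\sum_{k\ge0}r^k\Big(\sum_{|x|=k}\hat X_x^{1/\beta}\Big)^{\beta}.$$
Jensen's inequality gives $\mathbb E\,\Xi\le C(1+\|X\|_{1/\beta})$. Put $\Lambda=\varepsilon^{-\beta/4}$ and $M=\Lambda/\varepsilon$. If $0\le u_x\le1$ and $u$ sums to at most $M$ in each generation, Hölder's inequality gives
$$\sum_xr^{|x|}u_x\hat X_x\le M^{1-\beta}\Xi. \tag{4}$$

Condition on $T$ and fix one test at the root, absorbing $1/|\mathcal L_\pm|$ into its coefficients. Its score is $F=\sum_{x\in\mathcal L}w_{\sigma_x}(x)$ for two finitely supported vectors $w_\pm$. Write $S_x(w)=\sum_{y\in T_x}\rho^{|y|-|x|}w(y)$. Since $[H^k]_{ox}$ is the probability of walking from $x$ to $o$ in $k$ steps, (3) yields
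$$S_x(w_\pm)^2\le X(T_x)\,|w_\pm\mathbf 1_{T_x}|_2^2\qquad(x\ne o). \tag{5}$$

*Coupling.* Open each edge independently with probability $r$. Multiply the label by $\operatorname{sgn}\rho$ across an open edge, and draw a fresh uniform label across a closed one. Use the same randomness and the same $\mathcal L$ for both values of $\sigma_o$. If $\mathcal C$ is the open cluster of the root, the two scores differ by
$$F^+-F^-=\sum_{x\in\mathcal C\cap\mathcal L}(\operatorname{sgn}\rho)^{|x|}(w_+-w_-)(x).$$

*Large weights.* Let $a=\max(|w_+|,|w_-|)$. If $a$ has at most $M$ nonzero entries, call those vertices large. Otherwise rescale the test so that $\sum_x\min(1,a(x)^2)=M$, and call $x$ large if $a(x)>1$.

Let $\mathcal S$ consist of the root, the large vertices and their ancestors. It has at most $M$ vertices per generation. By (4), it meets $\mathcal C\cap\mathcal L$ with probability at most $\varepsilon M^{1-\beta}\Xi$. In the first case, $F^+=F^-$ outside this event. We now treat the second case.

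*Small weights.* Let $\tilde w=w_\pm\mathbf 1_{T\setminus\mathcal S}$, so that $|\tilde w|\le1$ and $|\tilde w|_2^2\le M$. Let $\Delta=\sum_{x\in\mathcal C\cap\mathcal L}(\operatorname{sgn}\rho)^{|x|}\tilde w(x)$. Averaging over $\mathcal L$, and then revealing edges in breadth-first order, gives
$$\mathbb E\Delta^2\le\varepsilon\sum_xr^{|x|}\tilde w(x)^2+\varepsilon^2\sum_xr^{|x|}S_x(\tilde w)^2 .$$
The first sum is at most $M^{1-\beta}\Xi$ by (4). By (5), vertices outside $\mathcal S$ contribute at most $M\Xi$ to the second. For $x\in\mathcal S$, (5) and Cauchy–Schwarz give
$$S_x(\tilde w)^2\le M\sum_{y\in\partial\mathcal S\cap T_x}r^{2(|y|-|x|)}X(T_y).$$
These vertices thus contribute at most $CM\sum_{y\in\partial\mathcal S}r^{|y|}X(T_y)\le CM^{2-\beta}\Xi$. Altogether,
$$\mathbb P(|F^+-F^-|>1\mid T)\le C\Lambda^2\varepsilon^\beta\Xi .$$

*Anticoncentration.* Given the labels, $F^+$ is a sum of independent two-point variables. Esseen's concentration inequality [19] gives
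$$\mathbb P(|F^+-t|\le1\mid T,\sigma)\le C\Big(\varepsilon\sum_x\min(1,w_{\sigma_x}(x)^2)\Big)^{-1/2}.$$
Independently for each $x\ne o$, with probability $(1-r)/2$, the edge above $x$ is closed and the fresh label is a prescribed one attaining $a(x)$. By Chebyshev's inequality, the last sum is at least $cM$ except with probability $C/M$.

*Conclusion.* In both cases, the answer to the test differs between the coupled labelings with probability at most $C(\varepsilon^{\beta/8}+\varepsilon^{\beta/2}\Xi)$. When all $m$ answers agree, the classifier is right for exactly one of the two labelings. Every classifier therefore has accuracy at most
$$\tfrac12+Cm\,\varepsilon^{\beta/8}(1+\|X\|_{1/\beta})$$
on the tree.

Correctness at a node depends only on its ball of radius $\max(R,K+1)$, marked with labels and seeds. There are countably many such balls. Local convergence in probability [6] thus implies that their empirical law converges in total variation, in probability. This transfers the bound to all classifiers simultaneously, and Theorem 3 finishes the proof. ∎

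### C. Proof of Corollary 1

On the tree, the largest degree within distance $K$ of the root has mean at most $CK$. Hence all but a fraction $C\varepsilon$ of the nodes see only degrees at most $B=K/\varepsilon$ within that distance. At these nodes, $|\mathcal L_\pm|[\mathbf p^{(k)}_\pm]_i\in\{0\}\cup[B^{-K},B]$. The rounded values are then determined by $m\le CK^2\gamma^{-1}\log(2B)$ nonnegative tests. Apply Theorem 1 and decrease $c$. ∎

### D. Tools for Theorem 3

Multiplication by $(-1)^{|x|}$ conjugates $P$ to $-P$. Replacing $\rho$ by $|\rho|$ thus preserves $X^{(K)}$, and it can only increase $X_+^{(K)}$. The case $\rho=0$ is trivial, so assume $0<\rho<1$.

*Resolvents.* Let $G(z)=(zD-A)^{-1}=(z-P)^{-1}D^{-1}$. Its root entry on $T_x$ is $\zeta_x=d_x^{-1}\int d\mu_x(t)/(z-t)$, where $\mu_x$ is a symmetric probability measure on $[-1,1]$. Schur complements give
$$\zeta_x=\frac1{z+s_x},\quad s_x=\sum_{\bar y=x}\xi_y,\quad \xi_y=z-\zeta_y,\quad G_{ox}=\prod_{y\in[o,x]}\zeta_y .$$
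In the upper half-plane, $\operatorname{Im}\xi_y\ge\operatorname{Im}z$. Put $\alpha_x=G_{o\bar x}$ and $\alpha_o=1$.

Suppose $\operatorname{dist}(z,[-1,1])\ge\eta$, where $\eta\le1$. All resolvent entries are then at most $1/\eta$ in modulus, and (2) gives
$$h(z)G_{oy}(z)=q_y(z)+[(z-P)^{-1}w](y), \tag{6}$$
where the last term is at most $\|w\|/\eta$ in modulus.

*Decoupling.* Let $\psi$ and $\alpha_x^\circ$ be the $(\bar x,\bar x)$ and $(o,\bar x)$ entries of the inverse of $zD-A$ restricted to $T\setminus T_x$. They do not depend on $T_x$, and
$$\alpha_x=\frac{\alpha_x^\circ}{1-\psi\zeta_x},\qquad\frac1{1-\psi\zeta_x}=1+G_{\bar xx}. \tag{7}$$
So $\eta^2/2\le|\alpha_x/\alpha_x^\circ|\le2/\eta$. For any functional $F\ge0$ and $j=1,2$, it follows that
$$\mathbb E\sum_{|x|=k}|\alpha_x|^jF(T_x)\le(4/\eta^3)^j\,\mathbb EF\;\mathbb E\sum_{|x|=k}|\alpha_x|^j. \tag{8}$$

At $z=1$, $G$ is the Green function of the killed walk. The quantities $\varphi(x)=\alpha_x(1)\xi_x(1)$ form a nonnegative flow, since $\xi_x(1)=\zeta_x(1)s_x(1)\in[0,1]$. Its strength $\xi_o(1)$ is almost surely positive when $T$ is infinite, by transience [20].

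Effective resistance gives $0\le G_{\bar xx}(1)\le|x|$. By (7), $\alpha_x^\circ\le\alpha_x\le(1+|x|)\alpha_x^\circ$ at $z=1$. Summing the flow over generation $k$ shows $\mathbb E\xi_o(1)\,\mathbb E\sum_{|x|=k}\alpha_x^\circ\le1$. Therefore
$$\mathbb E\sum_{|x|=k}\alpha_x(1)F(T_x)\le C(k+1)\,\mathbb EF. \tag{9}$$

*Spectral tails.* Let $\nu(t)=\mathbb E\mu_o([t,1])$. For $0<u\le1/2$,
$$e^{-C/\sqrt u}\le\nu(1-u)\le Ce^{-c/\sqrt u}. \tag{10}$$
For the lower bound, $T$ is a path on $L$ vertices rooted at one end with probability at least $e^{-CL}$. In that case $\mu_o$ has mass at least $cL^{-3}$ at $\cos(\pi/2L)$.

For the upper bound, [18, Theorem 1.1] states that, conditionally on survival, the expected return probability of simple random walk at time $j$ is at most $e^{-cj^{1/3}}$. Killing only lowers it. On finite trees, the expected killing time is at most $2|T|^2$ from every vertex, and $\mathbb P(L\le|T|<\infty)\le Ce^{-cL}$. Hence $\mathbb E\int t^{2j}d\mu_o\le Ce^{-cj^{1/3}}$. Apply Markov's inequality with $j$ a small multiple of $u^{-3/2}$.

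*Polynomials.* For $\deg g\le k$, an interval $I$ and $z\in\mathbb C$, we use the Markov and Bernstein–Walsh inequalities
$$\max_I|g'|\le\frac{2k^2}{|I|}\max_I|g|,\qquad|g(z)|\le e^{Ck\sqrt{\operatorname{dist}(z,I)/|I|}}\max_I|g|. \tag{11}$$

**Lemma 1.** *Let $F\ge0$ be a tree functional with all moments finite. Suppose that for some $B\ge1$, $\varrho<1$ and all $k\ge1$,*
$$F\le B\Big(\#\{x:|x|<k\}+\varrho^k\sum_{|x|=k}F(T_x)\Big).$$
*Then $\|F\|_p\le(Bp)^C(1+\mathbb EF)$ for $p\ge2$, where $C=C(d,\varrho)$.*

*Proof.* The size of generation $k$ has $L^p$ norm at most $Cpd^k$. By Rosenthal's inequality [21], a sum of $n$ independent copies of $F$ has norm at most $Cp(n\,\mathbb EF+n^{1/p}\|F\|_p)$. Thus
$$\|F\|_p\le CBp^2d^k(1+\mathbb EF)+CBp(\varrho d^{1/p})^k\|F\|_p .$$
We may assume $p$ is so large that $\varrho d^{1/p}\le\sqrt\varrho$. Choose $k=O(\log Bp)$ to make the last coefficient at most $1/2$. ∎

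**Lemma 2.** *Let $Z^{(k)}$ be the supremum of $|S(g(P)\delta_o)|$ over $\deg g\le k$ and $\|g\|_\infty\le1$. Then $\|Z^{(k)}\|_p\le(kp)^C$ for $k\ge1$ and $p\ge2$.*

*Proof.* We may assume $n_o\ge1$. Let $\hat P,\hat D,\hat G,\hat\delta_o$ refer to the walk without killing. Then
$$S(g(\hat P)\hat\delta_o)=\mathbb E\big[\sigma_o\,(g(\hat P)\hat D^{-1}\sigma)(o)\mid T\big].$$
On the non-isolated nodes of the finite graph, the spectral theorem gives $|g(\hat P)\hat D^{-1}\sigma|_2^2\le N\|g\|_\infty^2$. By local convergence and Fatou's lemma, $\mathbb E\,S(g(\hat P)\hat\delta_o)^2\le\|g\|_\infty^2$ for each fixed $g$.

Since $G\mathbf 1_o=(1-z\zeta_o)\hat G\mathbf 1_o$, we have $g(P)\delta_o=\hat g(\hat P)\hat\delta_o$, where
$$\hat g(t)=g(t)-\frac1{d_o}\int\frac{tg(t)-ug(u)}{t-u}\,d\mu_o(u).$$
By (11), $\|\hat g\|_\infty\le Ck^2$, so its $k+1$ Chebyshev coefficients are at most $Ck^2$. Applying the previous bound to each Chebyshev polynomial gives $\mathbb EZ^{(k)}\le Ck^3$. By (3) and (11), Lemma 1 applies with $B=k^2$ and $\varrho=\rho$. ∎

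### E. Probability of absorbers

Let $z=\lambda+i\eta$. Call a tree an *absorber* at $z$ if $\operatorname{Im}s_o\ge\eta^{1/2}(1+|s_o|^2)$. Let $\pi(z)$ be the probability of this event. It is even in $\lambda$.

**Lemma 3.** *For all sufficiently small $\eta>0$, with $n_*=\eta^{-1/8}$:*

*(a) If $d>1$ and $\lambda\in[1/2,1]$, then $\nu(\lambda+17\sqrt\eta)\le\eta^{-C}(\pi(z)+e^{-n_*})$.*

*(b) If $d\ge d_0$ and $|\lambda|\le1-\eta^{1/8}$, then $\pi(z)\ge\eta^Ce^{-C/\sqrt{1-|\lambda|}}$.*

*Proof.* Let $\lambda_0=\min(1/2,d^{-1/2})$.

*Step 1: tuning.* We claim that, for some constant $n_0$,
$$\mathbb P(|s_o-b|\le0.01,\ n_o\le n_0)\ge c \tag{12}$$
whenever $\lambda\in[\lambda_0,1]$ and $b\in[0,10]$, or $\lambda\in[\lambda_0,1/2]$ and $b=-2$.

Take a sequence $z_k\to\lambda_*\in[\lambda_0,1]$ along which $s_o$ converges in law on the Riemann sphere. Let $\mathcal Q$ be the support of the limit. By compactness, it suffices to show that $\mathcal Q$ contains the stated values of $b$. The set $\mathcal Q$ has three properties:

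- It contains $0$, from a childless root.
- It is invariant under $\Phi(u)=\lambda_*-1/(\lambda_*+u)$, from a root with one child.
- Its finite points are closed under addition, by merging two families of children of bounded size.

If $\lambda_*<1$, then $\mathcal Q$ contains $u=\Phi(0)<0$ and the distinct points $\Phi(ju)\to\lambda_*>0$. A closed additive subsemigroup of $\mathbb R$ with elements of both signs is a group. This one is not discrete, so $\mathbb R\subset\mathcal Q$.

If $\lambda_*=1$ and $\mathcal Q$ contains some $u\ne0$, then $\Phi^j(u)=1/(j+1/u)$. Hence $\lfloor bj\rfloor\Phi^j(u)\to b$, and $b\in\mathcal Q$ for every $b\ge0$.

It remains to exclude $\lambda_*=1$ with $\mathcal Q=\{0\}$. In that case the denominator of $\xi_o=(z^2-1+zs_o)/(z+s_o)$ tends to $1$ in probability. Fix $a\in(0,1)$ with $de^{-da}>1$. Let $t_k$ be the least $t\ge|z_k^2-1|$ with $\mathbb E\min(1,|\xi_o|/t)\le a$. Along a subsequence, $(z_k^2-1)/t_k\to b_0$ and $\xi_o/t_k\to U$ in law on the sphere. By minimality, $|b_0|=1$ or $\mathbb E\min(1,|U|)=a$.

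Let $a'=\mathbb P(U=\infty)\le a$. Considering the event that exactly one child has infinite value gives $a'\ge da'e^{-da'}$, so $a'=0$. Thus $U$ has the law of $b_0$ plus a Poisson$(d)$ sum of copies of $U$. Its characteristic function $\phi$ satisfies
$$|\phi|=e^{-d(1-\operatorname{Re}\phi)}\le e^{-d(1-|\phi|)}.$$
Since $d>1$, this forces $\phi=1$ near the origin. Then $U=0$ and $b_0=0$, a contradiction.

*Step 2: amplification.* Let
$$\mathcal B=\{|s_o|\le8,\ \operatorname{Re}(z+s_o)\le1/4,\ n_o\le n_*\}.$$
We claim that $\pi(z)\ge\eta^C\mathbb P(\mathcal B)$ for $\lambda\in[\lambda_0,1]$.

A tree in $\mathcal B$ with $\operatorname{Im}s_o\ge100\sqrt\eta$ is already an absorber. Otherwise, give its root an extra family of children from (12), with $b=1/3-\lambda-\operatorname{Re}s_o$. This brings $z+s_o$ within $0.02$ of $1/3$. Then make the root the only child of a new root. The new $s_o$ is within $0.2$ of $z-3$, so the new tree lies in $\mathcal B$. Its $\operatorname{Im}s_o$ is at least $\eta$ and at least four times the old value.

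After $O(\log(1/\eta))$ rounds we reach an absorber. A merged Poisson family of size $n$ arises from at most $(n+1)^{n_0}$ splittings. The first round thus costs a factor $\eta^C$ in probability, and each later round a constant factor. This proves the claim. Taking $b=-2$ in (12), we also get $\pi(z)\ge\eta^C$ for $\lambda\in[\lambda_0,1/2]$.

*Step 3: proof of (a).* Call $x$ *regular* if $n_x\le n_*$, $\operatorname{Re}(z+s_x)>1/4$ and $\operatorname{Im}s_x\le\eta^{1/4}$. If $x$ is irregular and $n_x\le n_*$, one of the following holds.

- Some child has $|\xi_y|>6$. Then $|z+s_y|<1/4$, so $T_y\in\mathcal B$ or $n_y>n_*$.
- All children have $|\xi_y|\le6$, and $\operatorname{Im}s_x>\eta^{1/4}$. Then some child has $\operatorname{Im}\xi_y>\eta^{3/8}$, and a root with only this child is an absorber.
- All children have $|\xi_y|\le6$, $\operatorname{Im}s_x\le\eta^{1/4}$ and $\operatorname{Re}(z+s_x)\le1/4$. Then the shortest initial segment of children satisfying the last inequality forms a tree in $\mathcal B$.

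Since $\mathbb P(n_o\ge k)\le e^d\,\mathbb P(n_o=k)$, the last case has probability at most $e^d\,\mathbb P(\mathcal B)$. Let $W$ consist of the irregular vertices and their parents. By Step 2,
$$\mathbb P(o\in W)\le\eta^{-C}(\pi(z)+e^{-n_*}). \tag{13}$$

Suppose $o\notin W$, and let $\Omega$ be the component of $o$ in $T\setminus W$. At a regular vertex, $\operatorname{Re}\zeta_x>0$ and $1/\operatorname{Re}\zeta_x\le\operatorname{Re}(z+s_x)+16\sqrt\eta$. Let $P_\Omega$ be the restriction of $P$ to $\Omega$, and define on $\Omega$
$$u(x)=\prod_{y\in[o,x]}\operatorname{Re}\zeta_y\le|G_{ox}| .$$
With $\lambda'=\lambda+16\sqrt\eta$, the bound on $1/\operatorname{Re}\zeta_x$ gives $P_\Omega u+\delta_o\le\lambda'u$. Hence $v_k=P_\Omega^k\delta_o\le\lambda'^{\,k+1}u$.

Write $Pv_k=v_{k+1}+r_k$, where $r_k(x)=v_k(\bar x)/d_x$ is supported on $\partial\Omega\subset W$. Let $\Pi$ be the spectral projection of $P$ onto $[\lambda'+\sqrt\eta,1]$. Iteration gives the convergent series $\Pi\delta_o=\sum_kP^{-k-1}\Pi r_k$. Summing the geometric bounds,
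$$\mu_o([\lambda+17\sqrt\eta,1])=d_o\|\Pi\delta_o\|^2\le\eta^{-2}\sum_{x\in W}|\alpha_x|^2 .$$
This also holds trivially if $o\in W$. Membership of $x$ in $W$ depends only on $T_x$, and $\sum_x|\alpha_x|^2\le1+\eta^{-2}$. So (8) and (13) prove (a). Together with (10), this gives (b) for $|\lambda|\ge1/2$.

*Step 4: the center of the spectrum.* Only this step needs large $d$. Put $\hat z=\sqrt d\,z$ and $\hat\zeta=\sqrt d\,\zeta$, with $|\operatorname{Re}\hat z|\le1$ and $0<\operatorname{Im}\hat z\le1$. Then
$$1/\hat\zeta_o=\hat z(1+n_o)/d-d^{-1}\textstyle\sum_{\bar y=o}\hat\zeta_y .$$
Let $J(\hat z)=\operatorname{Im}\hat z+\mathbb E\min(1,|\operatorname{Im}\hat\zeta_o|)$. If $J\ge1/10$, a Chernoff bound gives $\operatorname{Im}(1/\hat\zeta_o)\ge1/20$ except with probability $e^{-cd}$, where $c$ is absolute.

Consider any sequence with $d\to\infty$, $\hat z\to z_*$ and $J\ge1/10$. With probability tending to one, all children have $|\hat\zeta_y|\le20$. By the law of large numbers, $1/\hat\zeta_o$ converges in probability along a subsequence to a constant $u$ with $u=z_*-1/u$ and $\operatorname{Im}u>0$. Solving gives $\operatorname{Im}u\ge\sqrt3/2$ and $|u|\le2$, so $|\operatorname{Im}(1/u)|>1/5$.

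Hence, for $d\ge d_0$, the inequality $J\ge1/10$ implies both $J\ge1/5$ and
$$\mathbb P\big(|s_o|\le4\sqrt d,\ \operatorname{Im}s_o\ge\sqrt d/2\big)\ge1/2 .$$
The function $J$ is continuous and is at least $1$ when $\operatorname{Im}\hat z=1$. So $J\ge1/5$ on the whole rectangle. Thus $\pi(z)\ge1/2$ for $|\lambda|\le d^{-1/2}$ and small $\eta$, which completes (b). ∎

### F. Planting an absorber

From now on $K$ is large. Let $I\subset[-1,1]$ be an interval of length at least $1/K$. Given a real polynomial $h$ of degree at most $K$, call $x\ne o$ *active* if
$$\max_I|q_{\bar x}|>K^{200}\|w\| .$$
Active vertices have depth at most $K$. Let $L_I$ be the largest number of active vertices over all $h$.

**Lemma 4.** $\ \mathbb EL_I\le K^{205}\big/\inf_{\lambda\in I}\pi(\lambda+iK^{-100})$.

*Proof.* Put $\eta=K^{-100}$, $z=\lambda+i\eta$ and $J=[\lambda-K^{-7},\lambda+K^{-7}]$. On any tree, define $u=(z-P)^{-1}\mathbf 1_J(P)\delta_o$. Call $x$ *prominent* if $1\le|x|\le K$ and $\|u\mathbf 1_{T_x}\|>\eta\|u\|$. Subtrees in one generation are disjoint, so at most $K\eta^{-2}$ vertices are prominent.

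Let $\mathcal G(\lambda)$ be the set of $x$ that become prominent when $T_x$ is replaced by almost any absorber at $z$. Membership in $\mathcal G(\lambda)$ does not depend on $T_x$. By independence,
$$\pi(z)\,\mathbb E|\mathcal G(\lambda)|\le K\eta^{-2}.$$
We show that an active $x$ lies in $\mathcal G(\lambda)$ for a set of $\lambda\in I$ of measure at least $K^{-3}/5$. Integrating over $\lambda$ then proves the lemma.

*Choice of $\lambda$.* By (11), $|q_{\bar x}|>K^{200}\|w\|/2$ on a subinterval of length $K^{-3}/4$. Discard the points within $K^{-5}$ of a zero of $h$, $q_{\bar x}$ or $q_x$, ignoring $q_x$ if it vanishes identically. Also discard those where $|\psi|$, $|\zeta_x|$ or $|G_{\bar xx}|$ exceeds $K^4$ at $z$. These three functions are Stieltjes transforms of measures of total variation at most one. By the weak $(1,1)$ inequality, the total discarded measure is $O(K^{-4})$.

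Fix a remaining $\lambda$ and let $f_y=\mathbf 1_J\,q_y/h$ for $y\in\{x,\bar x\}$. Bounding logarithmic derivatives gives
$$|f_y(t)-f_y(\lambda)|\le K^7|t-\lambda|\,|f_y(\lambda)|\qquad(t\in\mathbb R). \tag{14}$$
Let $b=q_x(\lambda)/q_{\bar x}(\lambda)$. In the same way, $|q_x(z)/q_{\bar x}(z)-b|\le K^7\eta|b|$. By (6) and $G_{ox}=G_{o\bar x}\zeta_x$, we have $|q_x(z)/q_{\bar x}(z)-\zeta_x|\le8K^4\eta$. Therefore $|b|\le2K^4$ and $|b-\zeta_x|\le3K^{11}\eta$. By (7), $|1-\psi b|\ge K^{-4}/3$.

*Planting.* Replace $T_x$ by an absorber, and mark quantities of the new tree with primes. Applying $zD'-A'$ to $\mathbf 1_{T\setminus T_x}G\mathbf 1_o$ shows that
$$G'\mathbf 1_o=\mathbf 1_{T\setminus T_x}G\mathbf 1_o+G_{o\bar x}G'\mathbf 1_x-G_{ox}G'\mathbf 1_{\bar x}.$$
Multiply by $h(z)$ and integrate over a large circle. By (6),
$$h(P')\delta_o=w\mathbf 1_{T\setminus T_x}+q_{\bar x}(P')\delta'_x-q_x(P')\delta_{\bar x}.$$
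Now apply $(z-P')^{-1}(\mathbf 1_J/h)(P')$ and use (14):
$$u'/f_{\bar x}(\lambda)=(z-P')^{-1}(\delta'_x-b\,\delta_{\bar x})+\mathcal E,\qquad\|\mathcal E\|\le3K^{11}.$$

The main term has norm at most $3K^4/\eta$. On $T'_x$ it equals $\frac{1-\psi b}{1-\psi\zeta'_x}(z-P'_x)^{-1}\delta'_x$. By the absorber condition, its squared norm there is
$$\frac{|1-\psi b|^2\,\operatorname{Im}(z+s'_x)}{\eta\,|z+s'_x-\psi|^2}\ge cK^{-16}\eta^{-1/2}=cK^{34}.$$
So $\|u'\mathbf 1_{T'_x}\|\ge cK^{13}\eta\|u'\|>0$, and $x$ is prominent. ∎

### G. The edges of the spectrum

Set $\varrho=\sqrt\rho$, $\kappa=K^{-4}$, $\eta=K^{-30}$ and $\ell=K^3$. Let $\delta$ satisfy $K^{-1/2}\le\delta\le(C_1\log K)^{-2}$, where $C_1$ is a large constant.

Consider the points $t_j=1-\delta+j\kappa$ with $j\ge0$ and $t_j\le1-\kappa$. Bernstein polynomials provide $\tau_j:[-1,1]\to[0,1]$ of degree at most $K^{13}$, within $e^{-K^4}$ of $0$ on $[-1,t_j]$ and of $1$ on $[t_j+\kappa,1]$. Take $\tau_j=0$ after the last index, and put
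$$\chi_j=\tau_j-\tau_{j+1},\qquad\chi(t)=1-\tau_0(t)-\tau_0(-t),\qquad\nu_j=\nu(t_j-\kappa)+e^{-\ell}.$$
The polynomials $\chi(t)$ and $\chi_j(\pm t)$ sum to one.

**Lemma 5.** *Let $d>1$. Outside an event of probability $K^{-2}$, if $\xi_o(1)\ge1/K$, the following hold for all $j$ and all $h$ of degree at most $K$.*

*(a) Degrees up to depth $K+1$ are at most $K^2$. At most $e^{C\ell}$ vertices have depth at most $\ell$, and each of them has $Z^{(2K^{13})}(T_x)\le K^C$.*

*(b) $|h|\le K^C\|w\|/\nu_j$ on $[t_j,t_j+2\kappa]$, and $\|h\|_\infty\le e^{K^2}\|w\|$.*

*(c) For $0\le k\le K$, $\ \big|\sum_{|x|\ge k}\rho^{|x|}[\chi_j(\pm P)w](x)\big|\le K^C\varrho^k\|w\|$.*

*Proof.* We apply Markov's inequality to polynomially many random variables, none depending on $h$, and enlarge $C$ to absorb the union bound. Part (a) follows from Poisson tails and Lemma 2 with $p=\ell$.

*Comparison with $z=1$.* Let $\Gamma$ be the curve at distance $\eta$ from $[-1,1]$. Consider $z\in\Gamma$ with $\operatorname{Re}z\ge1-2\delta$. For a large constant $B$, call $x$ *good* if
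$$\int_{t>1-B\delta}\frac{d\mu_x(t)}{1-t}\le\eta^2,$$
and *bad* otherwise. By (10), $\mathbb P(o\text{ bad})$ is below any prescribed power of $1/K$ once $C_1$ is large.

For $t\le1-B\delta$, we have $|z-t|\ge(1-3/B)(1-t)$ and $\operatorname{Re}\frac1{z-t}\ge\frac{1-1/K}{1-t}$. Since $\int d\mu_x/(1-t)\ge1$, good vertices satisfy
$$(1-2/K)\,\zeta_x(1)\le|\zeta_x(z)|\le\varrho^{-1/2}\zeta_x(1). \tag{15}$$

Let $Y=\sum_x\varrho^{|x|}|\alpha_x(z)|$, at first truncated at a finite depth. Lemma 1 gives $\|Y\|_p\le(Kp)^C(1+\mathbb EY)$. Splitting each path at its first bad vertex gives
$$Y\le\sum_x\varrho^{|x|/2}\alpha_x(1)\big(1+\mathbf 1_{x\text{ bad}}\,Y(T_x)\big).$$
By (9), $\mathbb EY\le C+C\,\mathbb P(o\text{ bad})^{1/2}\|Y\|_2$. For large $C_1$ this implies $\mathbb EY\le C$. Removing the truncation,
$$\|Y\|_p\le(Kp)^C. \tag{16}$$

*Proof of (b).* Let $I=[t_j-2\kappa-1/K,\ t_j-2\kappa]$. By Lemma 4, we may assume $L_I\inf_{\lambda\in I}\pi(\lambda+iK^{-100})\le K^C$. By (a), $L_I\le K^{2K+2}$. Lemma 3(a) then gives $(1+L_I)\nu_j\le K^C$.

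Let $\mathcal V$ be the component of $o$ in the set consisting of $o$ and the active vertices. Then $|\partial\mathcal V|\le K^2(1+L_I)$, and the flow $\varphi$ through $\partial\mathcal V$ is at least $1/K$. By (9), we may assume that at most $1/(2K)$ of it passes through bad vertices of depth at most $K$.

Let $z=t+i\eta$, where $t$ maximizes $|h|$ on $I$. By (11), $|h(z)|\ge\frac12\max_I|h|$. If $x\in\partial\mathcal V$ has only good proper ancestors, (15) gives $\varphi(x)\le\alpha_x(1)\le C|\alpha_x(z)|$. Since $x$ is not active, (6) and (11) give $|h(z)\alpha_x(z)|\le3K^{200}\|w\|$. Summing over these $x$,
$$\max_I|h|\le K^C(1+L_I)\|w\| .$$
Extrapolating from $I$ by (11) gives both claims.

*Proof of (c).* Normalize $\|w\|=1$. Put $g=h\chi_j$ and $v=g(P)\delta_o$. By (b) and (11), $|g|\le\min(K^C/\nu_j,\,2e^{K^2})$ on $\Gamma$, and $|g|\le e^{-K^4/2}$ within distance $\eta$ of $[-1,t_j]$. In the formula $v(x)=\frac1{2\pi i}\oint_\Gamma g\,G_{ox}\,dz$, the part of $\Gamma$ outside $\Gamma_j=\Gamma\cap\{\operatorname{Re}z\ge t_j\}$ is therefore negligible.

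Let $\omega_y=\mu_y([t_j-\kappa,1])$, and let $\zeta_y^0$ be $\zeta_y$ with this part of $\mu_y$ deleted. The function $\zeta_y^0$ is holomorphic and bounded by $1/\kappa$ on $\operatorname{Re}z\ge t_j$. On $\Gamma_j$, the bound $|1/\zeta_y|\le2d_y/\eta$ gives $|\zeta_y^0/\zeta_y-1|\le2\omega_y/\eta^2$.

Put $E_x=2\eta^{-2}\sum_{y\in[o,x]}\omega_y$. If $E_x\le1$, then $G_{ox}$ differs from $\prod_{y\in[o,x]}\zeta_y^0$ by at most $2E_x|G_{ox}|$. The integral of $g\prod\zeta^0_y$ over $\Gamma_j$ can be moved to the vertical segment at $\operatorname{Re}z=t_j$, where $g$ is negligible. For $|x|<\ell$ we obtain
$$|v(x)|\le K^C\nu_j^{-1}E_x\int_{\Gamma_j}|\alpha_x|\,|dz|+e^{-K^4/3}. \tag{17}$$
If $E_x>1$, then (17) follows directly from the integral formula.

Next,
$$\sum_x\varrho^{|x|}E_x|\alpha_x|=2\eta^{-2}\sum_y\varrho^{|y|}|\alpha_y|\,\omega_yY(T_y).$$
By (8), (16) and Hölder's inequality, its expectation is at most
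$$K^C\,\mathbb E[\omega_oY]\le K^C\nu_j^{1-1/\ell}\|Y\|_\ell\le K^C\nu_j .$$
This cancels the factor $\nu_j^{-1}$ in (17). We may therefore assume that $\sum_{|x|<\ell}\varrho^{|x|}|v(x)|\le K^C$. Since $\rho=\varrho^2$, depths $k$ to $\ell-1$ contribute at most $K^C\varrho^k$ to (c).

For $|x|=\ell$, (3) and (6) give $v|_{T_x}=g_x(P_x)\delta_x$, where $g_x(t)=\frac1{2\pi i}\oint_\Gamma\frac{g\,\alpha_x}{z-t}dz$ has degree at most $2K^{13}$. By (a) and (16), depths $\ell$ and beyond contribute at most
$$K^C\rho^\ell\sum_{|x|=\ell}\|g_x\|_\infty\le K^Ce^{K^2}\varrho^\ell\Big(1+\int_{\Gamma_j}Y\,|dz|\Big)\le\varrho^K .$$
These estimates are unchanged under $\rho\to-\rho$, which covers $\chi_j(-P)$. ∎

### H. Proof of Theorem 3

Let $X$ be either gain. By (3) and Cauchy–Schwarz,
$$X\le\#\{x:|x|<k\}+\rho^{2k}\sum_{|x|=k}X(T_x).$$
Also, $X$ is at most the number of vertices of depth at most $K$. Lemma 1 gives $\|X\|_p\le p^C(1+\mathbb EX)$, uniformly in $K$. Hence, for any $a>0$,
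$$\mathbb EX\le a+C(1+\mathbb EX)\,\mathbb P(X>a)^{1/2}.$$
It thus suffices to make $\mathbb P(X>a)$ smaller than a fixed constant, with $a=K^C$ in the signed case and $a=C$ in the nonnegative case. On finite trees $X\le|T|$. On infinite trees, almost surely $\xi_o(1)\ge1/K$ for all large $K$. We may therefore work on the event of Lemma 5, where $\|w\|\le K|w|_2$.

*Signed coefficients.* Take $\delta=(C_1\log K)^{-2}$ and $I=[-1+\delta/2,\,1-\delta/2]$. By Lemmas 3(b) and 4, $L_I\le K^C$ except with probability $K^{-2}$. Define $\mathcal V$ as in Lemma 5, using this $I$. Then $|\mathcal V|+|\partial\mathcal V|\le K^C$.

Let $v=\chi(P)w$. On $\mathcal V$ we have $|v(x)|\le\|w\|$. For $x\in\partial\mathcal V$, (3) gives $v|_{T_x}=g(P_x)\delta_x$ with
$$g(t)=\chi(t)q_{\bar x}(t)+\Big[\frac{\chi(t)-\chi(P)}{t-P}\,w\Big](\bar x).$$
On $I$, the first term is at most $K^{200}\|w\|$ because $x$ is not active. On the rest of $[-1,1]$, the bound $|\chi|\le e^{-K^4}$ outweighs the growth of $q_{\bar x}$ allowed by (11). The second term is at most $K^{26}\|w\|$, again by (11).

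Lemma 5(a) now gives $|S(v)|\le K^C\|w\|$. Adding the edge pieces, by Lemma 5(c) with $k=0$, gives $|S(w)|\le K^C|w|_2$ for all $h$. Thus $\mathbb P(X^{(K)}>K^C)\to0$, as required.

*Nonnegative coefficients.* First take $h=t^K$ and $\delta=K^{-1/2}$. By (10), we may also assume $\mu_o(|t|\ge1-\delta)\le e^{-cK^{1/4}}$, at a cost of $K^{-2}$ in probability.

Lemma 5(b) at the first $t_j\ge1-\delta/2$, together with (10), gives $\|w\|\ge e^{-0.6\sqrt K}$. Since $\|h\chi\|_\infty\le2e^{-\sqrt K}$, Lemma 5(a) shows that $v=\chi(P)w$ satisfies
$$\|v\|+|S(v)|\le e^{-0.3\sqrt K}\|w\| .$$

Let $k=\lceil\log^2K\rceil$. There are at most $K^{2k}$ vertices with $|x|<k$, and the walk goes straight from $o$ to any one of them with probability at least $K^{-2k}$. At these vertices, Cauchy–Schwarz and $\int t^{2K}d\mu_o=d_o\|w\|^2$ give
$$w(x)\le K^{2k}\int|t|^Kd\mu_o\le K^{2k}\big(e^{-\sqrt K}+Ke^{-cK^{1/4}}\|w\|\big).$$

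Now decompose
$$S(w)=S(v)+\sum_{|x|<k}\rho^{|x|}(w-v)(x)+\sum_{j,\pm}\ \sum_{|x|\ge k}\rho^{|x|}[\chi_j(\pm P)w](x).$$
By the bounds above and Lemma 5(c), each of the three terms, divided by $\|w\|$, is smaller than any fixed power of $1/K$. So $|S(w)|\le K^{-1}|w|_2$.

Write $w_K=P^K\delta_o$. The exceptional probabilities are summable, so by the Borel–Cantelli lemma
$$X_*=\sum_{K\ge0}S(w_K)^2/|w_K|_2^2$$
is almost surely finite on infinite trees. The vectors $w_K$ are nonnegative. For coefficients $\theta_k\ge0$, Cauchy–Schwarz therefore gives
$$S\Big(\sum_k\theta_kw_k\Big)^2\le X_*\sum_k\theta_k^2|w_k|_2^2\le X_*\Big|\sum_k\theta_kw_k\Big|_2^2 .$$
Thus $\sup_KX_+^{(K)}$ is almost surely finite, which completes the proof. ∎

## References

[1] D. Berberidis, A. N. Nikolakopoulos, and G. B. Giannakis, "Adaptive diffusions for scalable learning over graphs," arXiv:1804.02081, 2018.

[2] I. M. Kloumann, J. Ugander, and J. Kleinberg, "Block models and personalized PageRank," *Proc. Natl. Acad. Sci.*, vol. 114, 2017.

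[3] P. Li, E. Chien, and O. Milenkovic, "Optimizing generalized PageRank methods for seed-expansion community detection," arXiv:1905.10881, 2019.

[4] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.

[5] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," arXiv:1404.6325, 2014.

[6] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge Univ. Press, 2024.

[7] F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová, and P. Zhang, "Spectral redemption in clustering sparse networks," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[8] T. Kawamoto and Y. Kabashima, "Limitations in the spectral method for graph partitioning: Detectability threshold and localization of eigenvectors," *Phys. Rev. E*, vol. 91, 2015.

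[9] E. Abbe, E. Boix-Adserà, P. Ralli, and C. Sandon, "Graph powering and spectral robustness," arXiv:1809.04818, 2018.

[10] P. Zhou, T. Li, and P. Zhang, "Phase transitions and optimal algorithms for semi-supervised classifications on graphs: From belief propagation to graph convolution network," arXiv:1911.00197, 2019.

[11] S. Ghandali, "Slow beats fast at the Kesten–Stigum threshold," arXiv:2610.08872, 2026.

[12] A. R. Baranwal, "The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy," arXiv:2607.16676, 2026.

[13] J. Calder, D. Slepčev, and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765, 2020.

[14] M. Aizenman and S. Warzel, "Resonant delocalization for random Schrödinger operators on tree graphs," *J. Eur. Math. Soc.*, vol. 15, 2013.

[15] E. Bordiga, G. Cipolloni, and M. Salvi, "Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees," arXiv:2612.26946, 2026.

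[16] A. Arras and C. Bordenave, "Existence of absolutely continuous spectrum for Galton–Watson random trees," *Commun. Math. Phys.*, vol. 403, 2023.

[17] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.

[18] M. Heydenreich, P. Müller, and S. Terveer, "Return probability on Bienaymé–Galton–Watson trees and spectral asymptotics of sparse Erdős–Rényi random graphs," arXiv:2603.00344, 2026.

[19] V. V. Petrov, *Limit Theorems of Probability Theory*. Oxford Univ. Press, 1995.

[20] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[21] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Ann. Probab.*, vol. 13, 1985.
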